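\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\blue}{blue}
\newcommand{\PX}{\mathcal P(X)}
\newcommand{\Wt}{W_{\mathrm{tied}}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\begin{document}

\title{On the diameter of stable matching polytopes with ties and capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Diameter of stable matching polytopes with ties and capacities}
\institute{}
\maketitle

\begin{abstract}
In a stable matching problem with ties and capacities, the agents are the vertices of a simple graph, not necessarily bipartite. Each agent ranks its neighbors, possibly with ties, and may take as many partners as its capacity allows. For the bipartite one-to-one case with $n$ agents, Bauckholt and Sanit\`a showed that the convex hull of the weakly stable matchings has diameter at most $\floor{n/3}$.

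We bound the diameter for all capacities, and for the convex hull of \emph{any} nonempty set of weakly stable matchings. Let $B$ be the total capacity. The bound $\floor{B/3}$ holds if every agent that occurs in a tie has capacity at most $4$, and it can fail at capacity $5$. When these capacities are at most $6$ or at most $7$, the optimal constants are $11/32$ and $19/55$, respectively, in place of $1/3$. For arbitrary capacities the diameter is at most $(3-\sqrt7)B\approx 0.3542B$. This constant is optimal for arbitrary sets of stable matchings, and within $2.6\%$ of optimal for the set of all stable matchings. We also refine the bounds in terms of the total capacity of the agents whose lists contain ties.

\keywords{Stable matchings \and $b$-matchings \and Diameter of polytopes.}
\end{abstract}

\section{Introduction}
Capacities have been part of the theory of stable matchings since Gale and Shapley~\cite{GS} treated college admissions alongside marriage. In the general model, the agents are the vertices of a graph, and each of them has a capacity and a ranking of its neighbors. A matching is \emph{stable} if no two neighbors outside it would both strictly gain from being matched together. The model contains stable marriage, stable roommates, the hospitals/residents problem and the stable fixtures problem~\cite{IS}. Rankings often contain ties~\cite{Irving}, and then even finding a largest stable marriage is NP-hard~\cite{Hard}.

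The convex hull of the characteristic vectors of the stable matchings is a $0/1$ polytope. Its \emph{diameter} is the least number of edges of the polytope that always suffices to walk from one extreme point to another. Naddef~\cite{Naddef} proved that the diameter of a $0/1$ polytope is at most its dimension, but much more is known for marriage instances with $n$ agents. For strict preferences, Eirinakis, Magos and Mourtos~\cite{EMM} obtained the tight bound $\floor{n/4}$. In this case the polytope is affinely equivalent to an order polytope~\cite{ACF}, and diameters of order polytopes were recently studied by Lee~\cite{Lee}. For preferences with ties, Bauckholt and Sanit\`a~\cite{BS} characterized adjacency and deduced the tight bound $\floor{n/3}$. Theirs is the closest earlier work, and we know of no extension of it to capacities.

Let $B$ be the sum of the capacities. Thinking of an agent as a collection of copies of capacity one suggests that the right extension is $B/3$, whereas a direct use of Naddef's method gives $B/2$. We show that the first guess is correct up to an exact threshold, and false beyond it.

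\medskip
\noindent
{\bf Our results and techniques.}
We consider an arbitrary simple graph and the convex hull $\PX$ of an arbitrary nonempty set $X$ of stable matchings. Thus any side constraints may be imposed. Let $q$ be the largest capacity of an agent that is tied with another agent in somebody's list. We prove (Theorem~\ref{thm:main}) that
\[
\diam\PX\le
\begin{cases}
B/3 & \text{if } q\le 4,\\
11B/32 & \text{if } q\le 6,\\
19B/55 & \text{if } q\le 7,\\
(3-\sqrt7)B & \text{for every } q.
\end{cases}
\]
The first line contains the bound of~\cite{BS}. It also covers roommates with ties, and hospitals/residents instances with arbitrary hospital capacities in which only the hospitals' lists have ties. By making all agents completely indifferent, one sees that the four bounds apply to every nonempty family of inclusionwise maximal $b$-matchings, with $q$ read as the largest capacity.

None of the four constants can be lowered (Corollary~\ref{cor:tight}). The first three are attained when $X$ is the set of all stable matchings of a hospitals/residents instance. The fourth is approached by hospitals/residents instances with reserved seats as side constraints. Without side constraints, our results place the best constant for unrestricted capacities between $19/55\approx0.3455$ and $3-\sqrt7\approx0.3542$. We do not determine it, nor the best constant for a fixed $q\ge8$.

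The bounds improve when few lists have ties. Let $T$ be the total capacity of the agents whose own list contains a tie. The diameter is at most $(B+T)/4$ if $q\le6$, and this can fail for $q=7$. It is always at most $B/4+9T/32$. In particular it is at most $B/4$ for strict preferences, which extends the bound of~\cite{EMM}.

The proofs in~\cite{EMM,BS} rest on a characterization of adjacency through the components of an auxiliary graph. We have no such description for an arbitrary set $X$. Instead we walk from both ends inside a shrinking face, prescribing at each step only one coordinate that must change. This device goes back to Naddef~\cite{Naddef}; see also~\cite{MT} for paths that are monotone in each coordinate. The new ingredients concern the choice of the coordinates. We first show that a few steps use up enough capacity to pay for themselves, unless the difference of the two matchings has a special bipartite form. For that form, we fill the agents of one side in a greedy order, so that their capacities force steps to change several partnerships at once.

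\section{Preliminaries and Notation}
An instance consists of a finite simple graph $G=(V,E)$, a positive integer capacity $b(v)$ for each agent $v\in V$, and a weak linear order $\le_v$ on the neighbors of each $v$. We write $u\le_v w$ if $v$ likes $w$ at least as much as $u$, and $u\simeq_v w$ if $v$ is indifferent between them. If $u\simeq_v w$ with $u\neq w$, we say that $v$ is \emph{tied}, and that $u$ and $w$ \emph{occur in a tie}. We set
\[
B:=\sum_{v\in V}b(v),\qquad T:=\sum_{v\text{ tied}}b(v),\qquad
q:=\max\{b(u): u\text{ occurs in a tie}\},
\]
with $q:=0$ if there are no ties.

For $F\subseteq E$, let $\deg_F(v)$ be the number of edges of $F$ at $v$. A \emph{matching} is a set $\mu\subseteq E$ with $\deg_\mu(v)\le b(v)$ for all $v$. The agent $v$ is \emph{full} in $\mu$ if equality holds. As in~\cite{Irving,BS}, stability means weak stability.

\begin{definition}
An agent $u$ \emph{rejects} an edge $uv\notin\mu$ in the matching $\mu$ if $u$ is full in $\mu$ and $v\le_u w$ for all $uw\in\mu$. The matching $\mu$ is \emph{stable} if every edge of $E\setminus\mu$ is rejected by at least one of its ends.
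\end{definition}

Fix a nonempty set $X$ of stable matchings. Let $x_\mu\in\{0,1\}^E$ be the characteristic vector of $\mu$, and let $\PX$ be the convex hull of $\{x_\mu:\mu\in X\}$. We identify the members of $X$ with the extreme points of $\PX$, and write $\dist(\mu,\mu')$ for their distance on the 1-skeleton.

We use three standard facts. First, an extreme point of a polytope that does not maximize a linear function has a neighbor with a larger value. Second, if
\begin{equation}\label{eq:mid}
x_\nu+x_{\nu'}=x_\lambda+x_{\lambda'}\quad\text{for some }\lambda,\lambda'\in X\text{ with }\lambda\notin\{\nu,\nu'\},
\end{equation}
then $\nu$ and $\nu'$ are not adjacent. Third, the diameter of a product of polytopes is the sum of their diameters.

\section{The difference graph}
By a \emph{pair} we always mean a pair $(\mu,\mu')$ of members of $X$.

\begin{definition}
The \textbf{difference graph} of $(\mu,\mu')$ has vertex set $V$ and edge set $Z:=\mu\triangle\mu'$. The edges of $\mu\setminus\mu'$ are \emph{red}, and those of $\mu'\setminus\mu$ are \emph{blue}. An agent is \emph{active} if it lies on an edge of $Z$.
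\end{definition}

Let $\red(v)$ and $\blue(v)$ count the edges of each color at $v$, and put
\[
z(v):=\red(v)+\blue(v),\qquad c(v):=b(v)-\deg_{\mu\cap\mu'}(v).
\]
The \emph{width} and the \emph{excess} of $v$ are, respectively,
\[
\omega(v):=\min\{z(v),c(v)\},\qquad \delta(v):=z(v)-\omega(v).
\]
Both $\red(v)$ and $\blue(v)$ are at most $c(v)$, and therefore
\begin{equation}\label{eq:excess}
0\le\delta(v)\le\min\{\red(v),\blue(v)\}.
\end{equation}
Let $W$ be the total width of all agents, and $\Wt$ that of the tied agents. Then $W\le B$ and $\Wt\le T$.

\begin{definition}
A \textbf{move from $\mu$} replaces $(\mu,\mu')$ by $(\nu,\mu')$, where $\nu$ is adjacent to $\mu$ on $\PX$, $\mu\cap\mu'\subseteq\nu\subseteq\mu\cup\mu'$, and every agent that is full in both $\mu$ and $\mu'$ is full in $\nu$. The move \emph{adds} the edges of $\nu\setminus\mu$ and \emph{drops} those of $\mu\setminus\nu$. Moves from $\mu'$ are defined symmetrically.
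\end{definition}

Added and dropped edges leave $Z$, and the rest of the difference graph is unchanged. If $\ell$ moves lead from $(\mu,\mu')$ to $(\nu,\nu')$, then $\dist(\mu,\mu')\le\ell+\dist(\nu,\nu')$. An added edge lowers both $z$ and $c$ by one at its ends, while a dropped edge lowers only $z$. This gives the following rules.

\begin{proposition}\label{prop:rules}
Adding an edge at $v$ lowers $\omega(v)$ by one and preserves $\delta(v)$. Dropping an edge at $v$ lowers $\delta(v)$ by one and preserves $\omega(v)$ if $\delta(v)>0$; otherwise it lowers $\omega(v)$ by one and preserves $\delta(v)$.
\end{proposition}

\begin{lemma}\label{lem:move}
For every $e\in Z$, there is a move from $\mu$, and also a move from $\mu'$, that removes $e$ from $Z$.
\end{lemma}

\begin{proof}
Impose $x(f)=1$ for $f\in\mu\cap\mu'$, $x(f)=0$ for $f\notin\mu\cup\mu'$, and $\sum_{f\ni v}x(f)=b(v)$ for each $v$ that is full in both matchings. These equations come from valid inequalities, so they define a face of $\PX$, which contains $x_\mu$ and $x_{\mu'}$. Since $x_\mu(e)\ne x_{\mu'}(e)$, each of the two points has a neighbor in this face that differs from it in coordinate $e$. \qed
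\end{proof}

The next lemma, like its symmetric version for moves from $\mu'$, describes the smallest moves.

\begin{lemma}\label{lem:single}
A move that replaces $\mu$ by $\nu$ adds at least one edge. If it adds exactly one edge $f$, then the following hold.
\begin{enumerate}
\item[(a)] Every dropped edge can be written as $uv$, where $u\in f$ is full in $\mu$, and $v\notin f$ is not full in $\nu$.
\item[(b)] We can write $f=uw$, where $u$ is full in $\mu$ and some dropped edge $uv$ satisfies $v\simeq_u w$. In particular, $u$ is tied and the move lowers $\Wt$ by at least one.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $uv$ be a dropped edge, and let $u$ reject it in $\nu$. Then $u$ is full in $\nu$ although it lost an edge, so an edge is added at $u$. As $\nu\ne\mu$, this proves the first assertion.

$(a)$: If $f$ is the only added edge, then $u\in f$ and $\deg_\mu(u)\ge\deg_\nu(u)=b(u)$. Since $G$ is simple, $v\notin f$. Hence $v$ loses an edge and gains none.

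$(b)$: Write $f=uw$, where $u$ rejects $f$ in $\mu$. Since $u$ is full in $\mu$, some edge $uv$ is dropped, and $w\le_u v$. By $(a)$, $v$ is not full in $\nu$. Thus $u$ rejects $uv$ in $\nu$, which gives $v\le_u w$. \qed
\end{proof}

Every move therefore lowers $W$ by at least $2$, and this already gives $\diam\PX\le B/2$. To do better, we single out the sequences of moves that use more width.

\begin{definition}
A sequence of $\ell\ge1$ moves is \textbf{cheap} if it lowers $W$ by at least $4\ell$, or if it lowers $W$ by at least $3\ell$ and $\Wt$ by at least $\ell$. A pair $(\mu,\mu')$ with $\mu\ne\mu'$ is \textbf{irreducible} if no cheap sequence starts from it.
\end{definition}

\section{The structure of irreducible pairs}
We now show that the difference graph of an irreducible pair is bipartite, whether or not $G$ is, and that one of its sides is full in both matchings.

\begin{theorem}\label{thm:structure}
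Let $(\mu,\mu')$ be irreducible, and let $S$ be the set of agents that are full in both $\mu$ and $\mu'$. Then:
\begin{enumerate}
\item[(i)] every move from $\mu$ or $\mu'$ adds exactly one edge, and every active agent has positive excess;
\item[(ii)] every edge of $Z$ has exactly one end in $S$;
\item[(iii)] every active agent in $S$ is tied, and every active agent outside $S$ occurs in a tie.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$: A move that adds two or more edges lowers $W$ by at least $4$, so it is cheap. Next, suppose that $\delta(v)=0$ and that $e\in Z$ contains $v$. By Lemma~\ref{lem:move}, applied to the matching containing $e$, some move drops $e$. The edge that it adds lowers $W$ by $2$, and dropping $e$ lowers $\omega(v)$ by a further unit. By Lemma~\ref{lem:single}(b) the move also lowers $\Wt$. So it is cheap, a contradiction.

\smallskip
$(ii)$: Let $A$ be the set of agents full in $\mu$ but not in $\mu'$, and $A'$ the set of agents full in $\mu'$ but not in $\mu$. Every red edge is dropped by some move from $\mu$. By $(i)$ and Lemma~\ref{lem:single}(a), it has an end that is full in $\mu$, and its ends are not both in $S$. It also has an end that is full in $\mu'$, because $\mu'$ is stable. The same holds for blue edges by symmetry. Hence each edge of $Z$ either has exactly one end in $S$, or joins $A$ to $A'$. We have to exclude the second possibility.

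\smallskip
\emph{Claim 1}: No agent of $A$ has both a red edge to $S$ and a blue edge to $A'$.

\smallskip
\emph{Proof of Claim 1.}
Suppose that $us$ is red and $uw$ is blue, with $u\in A$, $s\in S$ and $w\in A'$. Take a move that replaces $\mu$ by $\nu$ and drops $us$, and let $f$ be the edge that it adds. As $s$ is full in $\nu$, Lemma~\ref{lem:single}(a) shows that $s\in f$ and that $u$ is not full in $\nu$. Then $uw\notin\nu$, so $w$ rejects $uw$ in $\nu$ and is full in $\nu$. But $w$ is not full in $\mu$. It follows that $f=sw$, so that $sw$ is blue, and that $\deg_\mu(w)=b(w)-1$. Moreover $s$ is tied, by Lemma~\ref{lem:single}(b).

Now return to $(\mu,\mu')$, and make instead a move from $\mu$ that adds $uw$. It adds no other edge, and by Lemma~\ref{lem:single}(a) it drops no edge at $w$. Afterwards $s$ and $w$ are full in both matchings of the pair, and $sw$ is still blue. Make a second move, from $\mu'$, that drops $sw$. It keeps $s$ and $w$ full, so it adds an edge at $s$ and an edge at $w$. These are distinct because $G$ is simple.

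The two moves add at least three edges, and so lower $W$ by at least $6$. Each of them lowers $\Wt$: the first by Lemma~\ref{lem:single}(b), and the second because $s$ is tied. They form a cheap sequence, a contradiction. \hfill$\diamond$

\smallskip
Let $A_1$ consist of the agents of $A$ with a blue edge to $A'$, and $A_1'$ of the agents of $A'$ with a red edge to $A$. By Claim~1, every red edge at $A_1$ ends in $A'$, and hence in $A_1'$. Symmetrically, every blue edge at $A_1'$ ends in $A_1$. Furthermore, $\red(v)>\blue(v)$ on $A$, and $\blue(v)>\red(v)$ on $A'$. Summing over the agents of each set, we obtain
\begin{align*}
\red(A_1)\le\red(A_1')&\le\blue(A_1')-|A_1'|\\
&\le\blue(A_1)-|A_1'|\le\red(A_1)-|A_1|-|A_1'|.
\end{align*}
Thus $A_1=A_1'=\emptyset$, and no edge of $Z$ joins $A$ to $A'$.

\smallskip
$(iii)$: By $(i)$ and \eqref{eq:excess}, every active agent lies on a red edge. Let $sh$ be a red edge with $s\in S$, and take a move from $\mu$ that drops it. Since $s$ remains full, the only added edge has the form $sh'$, and $sh$ is the only edge dropped at $s$. No edge is dropped at $h'$: by $(ii)$ its other end would lie in $S\setminus\{s\}$, and would cease to be full. Lemma~\ref{lem:single}(b) therefore gives $h\simeq_s h'$. \qed
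\end{proof}

\section{Bounding the diameter}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X$ be a nonempty set of stable matchings of an instance on a simple graph. Then $\diam\PX$ is at most each of the following quantities:
\begin{enumerate}
\item[(a)] $B/3$, if $q\le4$;
\item[(b)] $11B/32$ and $(B+T)/4$, if $q\le6$;
\item[(c)] $19B/55$, if $q\le7$;
\item[(d)] $\alpha B+(1-3\alpha+\alpha^2/2)\,T$, for every $q$ and every $\alpha\in[1/4,\,3-\sqrt7]$.
\end{enumerate}
The two extreme choices of $\alpha$ in (d) give $B/4+9T/32$ and $(3-\sqrt7)B$.
\end{theorem}

\subsection{Distances for split pairs}
Irreducibility need not survive a move, so we work with a weaker property that does. A pair is \emph{split by} $S\subseteq V$ if all agents of $S$ are full in both matchings, and every edge of $Z$ has exactly one end in $S$. After any move, the pair is still split by the same set $S$, which we keep fixed.

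In a split pair, each $s\in S$ has $\red(s)=\blue(s)=c(s)=\omega(s)$. Hence there are equally many red and blue edges. Let $d$ be the number of each, and put $\Delta:=\sum_{h\notin S}\delta(h)$. Then
\begin{equation}\label{eq:split}
\sum_{s\in S}\omega(s)=d,\qquad \sum_{h\notin S}z(h)=2d,\qquad W=3d-\Delta,\qquad 0\le\Delta\le d,
\end{equation}
where the last inequality follows from \eqref{eq:excess}. At every $s\in S$, a move drops as many edges as it adds. It thus lowers $d$ by the number of edges it drops, which is at least one. In particular $\dist(\mu,\mu')\le d$. The next lemma shows how an agent with positive excess saves steps on this bound, and how much of the total excess is lost in the process.

\begin{lemma}\label{lem:clear}
Let $(\mu,\mu')$ be split by $S$, let $h\notin S$ be active, and put $k:=\floor{z(h)/2}$. There is a sequence of $\ell\ge1$ moves after which $h$ is inactive, such that the new values $d^*,\Delta^*$ of $d,\Delta$ and the \emph{gain} $g:=d-d^*-\ell$ satisfy
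\[
g\ge\delta(h),\qquad d-d^*\ge z(h),\qquad \Delta-\Delta^*\le k+g.
\]
Here $\delta(h)$ and $z(h)$ refer to the initial pair.
\end{lemma}

\begin{proof}
By symmetry, assume that $\blue(h)\le k$. All moves are made from the first matching of the current pair, and we mark one dropped edge in each move. In the first phase, as long as there is a blue edge $sh$, we make a move that adds it. This move drops some red edge at $s$, which we mark. The marked edge does not contain $h$, since $G$ is simple. In the second phase, as long as there is a red edge at $h$, we make a move that drops it, and we mark that edge. The gain $g$ is then the number of unmarked dropped edges.

At the end of the first phase $h$ has no blue edge, so its excess is zero by \eqref{eq:excess}. By Proposition~\ref{prop:rules}, at least $\delta(h)$ edges at $h$ were dropped in that phase. All of them are unmarked, so $g\ge\delta(h)$.

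Every red edge at $h$ is eventually dropped. Every blue edge $sh$ is eventually added, and an edge at $s$ is dropped in the same move. The latter edges avoid $h$ and have distinct ends in $S$. Hence at least $z(h)$ edges are dropped, which is the second inequality.

Finally, a dropped edge has only one end outside $S$, so it lowers $\Delta$ by at most one. The marked edges of the second phase do not lower $\Delta$, because $h$ has excess zero by then. The first phase has at most $k$ marked edges, so $\Delta-\Delta^*\le k+g$. \qed
\end{proof}

We refer to this sequence as \emph{clearing} $h$. Two greedy orders of clearing give two bounds on the distance. The first is suited to large capacities.

\begin{lemma}\label{lem:quadratic}
For every split pair $(\mu,\mu')$ and every real $\alpha$,
\[
\dist(\mu,\mu')\le d-\alpha\Delta+\alpha^2d/2.
\]
\end{lemma}

\begin{proof}
We use induction on $d$, for all $\alpha$ simultaneously. The case $d=0$ is trivial. For $d>0$ the right-hand side is smallest at $\alpha=\Delta/d\in[0,1]$, so it suffices to treat this value. By \eqref{eq:split} and averaging, some active $h\notin S$ has $\delta(h)\ge\alpha y$, where $y:=z(h)/2$. Clear $h$. The induction hypothesis and Lemma~\ref{lem:clear} give
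\begin{align*}
\dist(\mu,\mu')&\le \ell+d^*-\alpha\Delta^*+\alpha^2d^*/2\\
&\le d-g-\alpha(\Delta-y-g)+\alpha^2(d-2y)/2\\
&= d-\alpha\Delta+\alpha^2d/2-(1-\alpha)(g-\alpha y).
\end{align*}
The last product is nonnegative, since $\alpha\le1$ and $g\ge\delta(h)\ge\alpha y$. \qed
\end{proof}

The second bound is suited to small capacities. Its proof is modeled on the greedy proof of the Caro--Wei bound for independent sets~\cite{Caro,Wei}.

\begin{lemma}\label{lem:carowei}
Let $(\mu,\mu')$ be split by $S$, and let $H:=\{h\notin S:\delta(h)\ge1\}$. Then
\[
\dist(\mu,\mu')\le d-\sum_{h\in H}\frac1{\floor{z(h)/2}+1}.
\]
\end{lemma}

\begin{proof}
We use induction on $d$. If $H=\emptyset$, the statement is $\dist(\mu,\mu')\le d$. Otherwise, clear an agent $h\in H$ with smallest $z(h)$. The gain satisfies $g\ge1$. No excess increases, so no agent enters $H$, and at most $\Delta-\Delta^*\le k+g$ agents leave it. Each of these contributed at most $1/(k+1)$ to the sum, and the terms of the remaining agents do not decrease. Hence the sum falls by at most $(k+g)/(k+1)\le g$. Since $\ell+d^*=d-g$, the induction hypothesis gives the result. \qed
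\end{proof}

\subsection{Proof of the upper bounds}
Clearing also yields one more restriction on irreducible pairs. It is the source of the thresholds on $q$.

\begin{lemma}\label{lem:threshold}
Let $(\mu,\mu')$ be irreducible, with $S$ as in Theorem~\ref{thm:structure}. Every active $h\notin S$ satisfies $5\le3\delta(h)+2\le c(h)\le q$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:structure}, the pair is split by $S$, $\delta(h)\ge1$, and $c(h)\le b(h)\le q$. Suppose that $k=\floor{z(h)/2}\le2\delta(h)$, and clear $h$. By \eqref{eq:split} and Lemma~\ref{lem:clear}, this lowers $W$ by
\[
3(d-d^*)-(\Delta-\Delta^*)\ge3(\ell+g)-(k+g)=3\ell+2g-k\ge3\ell.
\]
All active agents of $S$ are tied, so it lowers $\Wt$ by at least $d-d^*\ge\ell$. The sequence is cheap, a contradiction. Therefore $z(h)\ge4\delta(h)+2$, and $c(h)=z(h)-\delta(h)\ge3\delta(h)+2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
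Each bound has the form $\alpha B+\beta T$ with $4\alpha\ge1$, $\beta\ge0$ and $\varepsilon:=3\alpha+\beta-1\ge0$. Under the corresponding assumption on $q$, we prove by induction on $|Z|$ that every pair satisfies
\[
\dist(\mu,\mu')\le\alpha W+\beta\Wt .
\]
This is trivial if $Z=\emptyset$. A cheap sequence of $\ell$ moves lowers the right-hand side by at least $\ell$, so if there is one we conclude by induction. We may thus assume that the pair is irreducible. By Theorem~\ref{thm:structure} and \eqref{eq:split}, it is split, $W=3d-\Delta$ and $\Wt\ge d$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\dist(\mu,\mu')\le d-\alpha\Delta+\varepsilon d.
\end{equation}

In case $(d)$ we have $\varepsilon=\alpha^2/2$, and \eqref{eq:goal} is Lemma~\ref{lem:quadratic}. In case $(a)$ there are no irreducible pairs, by Lemma~\ref{lem:threshold}.

In cases $(b)$ and $(c)$ we have $q\le7$. By Lemma~\ref{lem:threshold}, every active $h\notin S$ has $\delta(h)=1$ and $6\le z(h)=c(h)+1\le q+1$. So $\alpha\Delta-\varepsilon d$ is the sum of $\alpha-\varepsilon z(h)/2$ over these agents. By Lemma~\ref{lem:carowei}, inequality \eqref{eq:goal} follows once we check that
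\[
\alpha-\frac{\varepsilon z}2\le\frac1{\floor{z/2}+1}\qquad\text{for all integers } 6\le z\le q+1 .
\]
The right-hand side is $1/4$ for $z\in\{6,7\}$ and $1/5$ for $z=8$. In case $(b)$ we have $z\le7$. The left-hand side is then $(22-z)/64\le1/4$ for $(\alpha,\beta)=(11/32,0)$, and it is $1/4$ for $(\alpha,\beta)=(1/4,1/4)$. In case $(c)$ it is $(19-z)/55$, which is below $1/4$ for $z\in\{6,7\}$ and equals $1/5$ for $z=8$. \qed
\end{proof}

\begin{corollary}\label{cor:unit}
Suppose that there are $n$ agents, all of capacity one, and that $t$ of them are tied. For every simple graph and every nonempty set $X$ of stable matchings,
\[
\diam\PX\le\min\left\{\floor{\frac n3},\floor{\frac{n+t}4}\right\}.
\]
For all $n$ and $0\le t\le n/3$, equality holds for the set of all stable matchings of some bipartite instance.
\end{corollary}

\begin{proof}
The bound is Theorem~\ref{thm:main}(a,b). For equality, take $t$ disjoint three-vertex paths with an indifferent middle agent, as in~\cite{BS}. Add $\floor{(n-3t)/4}$ four-cycles in which each agent strictly prefers its clockwise neighbor, and leave the other agents isolated. Each path and each cycle has exactly two stable matchings. The polytope is therefore a product of $\floor{(n+t)/4}$ segments. \qed
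\end{proof}

When $G$ is bipartite and $X$ contains all stable matchings, Corollary~\ref{cor:unit} can also be read off from the count of components in~\cite{BS}.

\subsection{Tightness of the bounds}
The remaining lower bounds all come from one construction. Fix integers $m\ge3$ and $1\le\sigma\le m-2$. There are hospitals $h_1,\dots,h_m$, each with capacity $m-1+\sigma$ and an arbitrary strict list. For all ordered $i\ne j$ there is a resident $r_{ij}$ of capacity one, who is adjacent to $h_i$ and $h_j$ and indifferent between them. Thus
\[
B=m(2m-2+\sigma),\qquad T=m(m-1),\qquad q=m-1+\sigma .
\]
Every matching that assigns all residents is stable, because each resident rejects its other edge.

Call $\{r_{ij},r_{ji}\}$ a \emph{group} of $h_i$ and of $h_j$. When both of its members are assigned, the group is in one of four states. It is \emph{home} if $r_{ij}$ is at $h_i$ and $r_{ji}$ is at $h_j$, and \emph{away} if they are placed the other way round. In these two states we call it \emph{divided}. Otherwise both members are at the same hospital, which \emph{holds} the group. On the four edges of a group, the characteristic vectors of the two divided states have the same sum as those of the two held states.

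Let $X_{m,\sigma}$ be the set of assignments of all residents in which each hospital holds at most $\sigma$ groups. Equivalently, each hospital reserves one seat for each of its $m-1$ groups, and has $\sigma$ open seats. These assignments respect the capacities, so they are stable matchings.

We say that a hospital \emph{takes} a group that passes from divided to held by it, and \emph{releases} a group that passes from held by it to divided. A group is \emph{switched} if it passes from one divided state to the other.

\begin{lemma}\label{lem:steps}
Let $\nu,\nu'$ be adjacent on $\mathcal P(X_{m,\sigma})$. For some hospital $h$, the whole change from $\nu$ to $\nu'$ is of one of the following types:
\begin{enumerate}
\item[(1)] $h$ takes one group;
\item[(2)] $h$ releases one group;
\item[(3)] $h$ holds $\sigma$ groups in $\nu$, takes one group and releases another;
\item[(4)] $h$ holds $\sigma$ groups in $\nu$, and one group of $h$ is switched.
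\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a group is held by one hospital in $\nu$ and by the other in $\nu'$. Putting it home in $\nu$ and away in $\nu'$ gives two members of $X_{m,\sigma}$ as in \eqref{eq:mid}, a contradiction. So every group that changes is taken, released or switched. Let $C$ be the set of these changes. Call a subset of $C$ \emph{feasible} if applying it to $\nu$ gives a member of $X_{m,\sigma}$. By \eqref{eq:mid}, $C$ has no partition into two nonempty feasible subsets.

A single switch is feasible, and so is its complement in $C$. Hence a switch can only occur alone. In that case one of the two hospitals of the group holds $\sigma$ groups, since otherwise the two held states of the group would give \eqref{eq:mid}. This is type (4).

Now assume that there is no switch. The takes and releases of one hospital form a feasible set with a feasible complement, so all changes belong to one hospital $h$. If they are all takes or all releases, then every subset is feasible and $|C|=1$. Otherwise, one take and one release form a feasible set with a feasible complement, so $|C|=2$. In this case $h$ holds $\sigma$ groups in $\nu$, or else each of the two changes would be feasible by itself. \qed
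\end{proof}

\begin{theorem}\label{thm:lower}
For $m\ge3$ and $1\le\sigma\le m-2$,
\[
\diam\mathcal P(X_{m,\sigma})\ge m(m-1)-\binom{m-\sigma}2 .
\]
Moreover, $X_{m,m-2}$ is the set of all stable matchings of its instance.
\end{theorem}

\begin{proof}
Consider any path on the 1-skeleton from the matching with all groups home to the matching with all groups away. Attribute each step to one hospital $h$ as in Lemma~\ref{lem:steps}. Let $\ell_i$ be the number of steps attributed to $h_i$, and let $u_i$ be the number of distinct groups changed in these steps. Let $L$ be the set of indices $i$ such that $h_i$ never holds $\sigma$ groups along the path. No group is held at either end of the path, so a hospital releases a given group at some point if and only if it takes that group at some point.

If $i\in L$, all steps of $h_i$ have type (1) or (2). Each group that they change is both taken and released, so $\ell_i\ge2u_i$.

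If $i\notin L$, then $h_i$ has at least $\sigma$ steps of type (2), because no other step lowers the number of groups it holds. Each group counted by $u_i$ is taken or switched in one of its other steps, and each such step takes or switches just one group. So $\ell_i\ge u_i+\sigma$.

Every group changes, and is therefore counted by at least one of its two hospitals. Hence $\sum_i u_i\ge\binom m2$ and $\sum_{i\in L}u_i\ge\binom{|L|}2$. The length of the path is thus at least
\[
\binom m2+\binom{|L|}2+\sigma(m-|L|).
\]
Increasing $|L|$ by one changes this expression by $|L|-\sigma$, so it is smallest at $|L|=\sigma$. Its value there is $\binom m2+\sigma m-\binom{\sigma+1}2=m(m-1)-\binom{m-\sigma}2$.

Finally, let $\sigma=m-2$. Each hospital has $2m-2$ neighbors and capacity $2m-3$. So an assignment of all residents respects the capacities exactly when no hospital holds all its $m-1$ groups, that is, when it lies in $X_{m,m-2}$. If a stable matching left $r_{ij}$ unassigned, then $h_i$ and $h_j$ would both be full. Each would be matched to all its other neighbors, including $r_{ji}$, which is impossible. \qed
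\end{proof}

\begin{corollary}\label{cor:tight}
The following hold for hospitals/residents instances.
\begin{enumerate}
\item[(i)] With $X$ the set of all stable matchings, each bound in Theorem~\ref{thm:main}(a)--(c) is attained for arbitrarily large $B$. The bound $B/3$ fails for an instance with $q=5$, and the bounds $11B/32$ and $(B+T)/4$ fail for an instance with $q=7$.
\item[(ii)] For every $\alpha\in[1/4,\,3-\sqrt7]$, there is a sequence of sets $X_{m,\sigma}$ for which the ratio of the diameter to the bound in Theorem~\ref{thm:main}(d) tends to $1$. In particular, the constant $3-\sqrt7$ is optimal for arbitrary sets of stable matchings.
\end{enumerate}
\end{corollary}

\begin{proof}
$(i)$: The bounds $B/3$ and $(B+T)/4$ are attained in Corollary~\ref{cor:unit}. By Theorem~\ref{thm:lower}, the instance of $X_{4,2}$ has $q=5$, $B=32$ and diameter at least $11>32/3$. The instance of $X_{5,3}$ has $q=7$, $B=55$, $T=20$ and diameter at least $19$, which exceeds both $11\cdot55/32$ and $75/4$. These two instances attain $11B/32$ and $19B/55$, respectively. So do disjoint unions of copies of them, whose polytopes are products.

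$(ii)$: Let $m\to\infty$ with $\sigma=\floor{(1-\alpha)m}$. Then $B=(3-\alpha+o(1))m^2$ and $T=(1+o(1))m^2$, so the bound in Theorem~\ref{thm:main}(d) is $(1-\alpha^2/2+o(1))m^2$. The lower bound of Theorem~\ref{thm:lower} is also $(1-\alpha^2/2+o(1))m^2$. \qed
\end{proof}

\end{document}
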